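# How generalization depends on depth in weight-tied residual networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual networks with bounded weights and a $1/L$ scaling satisfy generalization bounds that do not depend on the depth $L$, provided the loss is Lipschitz. We determine how far this independence extends for ReLU networks with tied weights, the most constrained class in the analysis of Marion (2023). At any fixed width $d\ge 6$, the worst-case generalization gap for $n$ samples and the ramp loss with margin $\gamma\in[0,1]$ has exact order $n^{-1/2}\big(1+\sqrt{\log L}/\max(1,\gamma L^2)\big)$. It is therefore not monotone in the depth. The VC dimension is $\Theta(\log L)$, so no depth-independent bound holds for the classification error. We then let the width grow and find a transition near $d=\log L$. For $d\ge L^{\varepsilon}$, the VC dimension is $\Theta(d^2L\log d)$, as it is without any norm constraint. It becomes $\Theta(d^2L^2\log d)$ as soon as successive weight matrices may differ, however slightly.

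## 1 Introduction

Neural ordinary differential equations are infinite-depth limits of residual networks, which suggests that suitably scaled residual networks should generalize equally well at every depth. Marion (2023) proved such a statement for the networks

$$H_0=x,\qquad H_{k+1}=H_k+\frac1L W_{k+1}\sigma(H_k),\quad 0\le k\le L-1, \tag{1}$$

with weights $\mathbf W=(W_1,\dots,W_L)$ in

$$\mathcal W(R,K)=\Big\{\mathbf W\in\mathbb R^{L\times d\times d}:\ \|W_k\|_{1,1}\le R,\ \ \|W_{k+1}-W_k\|_\infty\le \frac KL\ \text{ for all }k\Big\}. \tag{2}$$

Here $\|\cdot\|_{1,1}$ and $\|\cdot\|_\infty$ are the sum and the maximum of the absolute values of the entries. His bound does not involve $L$. It improves as $K$ decreases, and is best for weight-tied networks, where $K=0$.

That bound is proportional to the Lipschitz constant of the loss. For classification, it says nothing once the margin is small. It is natural to hope that this is only a feature of the proof, at least for $K=0$. A tied network has $d^2$ bounded parameters at every depth, and it converges uniformly to a time-independent neural ODE as $L\to\infty$.

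We show that depth independence does fail at small margins, and we compute by how much. The cause is the discretization. When a unit changes sign between two layers, the output records where the crossing falls between them. This signal has amplitude $L^{-2}$ and can oscillate about $L$ times as one weight varies. For narrow networks, it accounts for all the dependence on depth.

**Contributions.** For tied ReLU networks of fixed width, we give matching upper and lower bounds on the generalization gap, jointly in the depth, the margin and the sample size (Theorem 1). To our knowledge, the best previous upper bound on the VC dimension of this class was linear in $L$, and no lower bound growing with $L$ was known. We deduce the best possible depth-independent bound at small margins, including its dependence on the width (Corollary 1). Finally, we show that at widths polynomial in $L$, the sizes of $R$ and $K$ have no effect on the order of the VC dimension. All that matters is whether $K$ vanishes (Theorem 2).

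**Organization of the paper.** Section 2 discusses earlier work. Section 3 treats fixed width, and Section 4 growing width. Section 5 lists what remains open. The ideas are explained in the main text, and complete proofs are in the Appendix.

## 2 Related work

**Depth-independent bounds.** E et al. (2020) control residual networks through a weighted path norm. Bleistein and Guilloux (2023), Hanson and Raginsky (2024) and Verma and Kumar (2025) give bounds for several continuous-depth models. Huang et al. (2026) obtain the rate $n^{-1/2}$ simultaneously for residual networks and their limits, under weaker assumptions than Marion (2023). These are upper bounds for Lipschitz or locally Lipschitz losses. For a bounded loss and finitely many parameters, a standard covering argument makes the dependence on the Lipschitz constant logarithmic (Long and Sedghi, 2020).

**VC dimension and shared weights.** For unconstrained recurrent networks with piecewise polynomial activations and a fixed number of weights, the worst-case VC dimension is linear in the number of steps (Koiran and Sontag, 1998). Upper bounds of this kind count sign patterns of polynomials (Goldberg and Jerrum, 1995; Bartlett et al., 2019), and the preprint arXiv:2612.29078 applies that method to looped networks. We use the same count, after showing that few activation sequences can occur. Our lower bounds use bit extraction (Bartlett et al., 1998) and iterated tent maps (Telgarsky, 2016). The wide construction adapts the reversible simulation of Bennett (1989). Driving a simulation with clocks is also classical (Branicky, 1995).

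**Switching in piecewise smooth systems.** Sussmann (1982) and Shen (2014) prove uniform bounds on the number of mode switches for classes of continuous-time systems. We need a bound for the Euler scheme that is uniform in the step size. It does not follow from convergence of the scheme, which leaves small oscillations uncontrolled. Our proof combines a block version of the factorization of Pólya (1922) with a discrete version of the vector Rolle theorem of Khovanskii and Yakovenko (1996).

## 3 Generalization at fixed width

We fix the setting in Section 3.1, state the main result in Section 3.2, and apply it to depth-independent bounds in Section 3.3.

### 3.1 Learning procedure

We observe $n$ i.i.d. pairs $(x_i,y_i)$, with $x_i$ in the Euclidean unit ball of $\mathbb R^d$ and $y_i\in\{-1,1\}$. The activation is $\sigma(a)=\max(a,0)$, and the prediction $f_{\mathbf W}(x)$ is the first coordinate of $H_L$ in (1). We use the ramp loss

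$$\ell_\gamma(a,y)=\tfrac12\big(1-y\chi_\gamma(a)\big),\qquad \chi_\gamma(a)=\max\big(-1,\min(1,a/\gamma)\big),\qquad 0<\gamma\le1 .$$

It equals $\frac12|\chi_\gamma(a)-\chi_\gamma(y)|$, so it meets the assumptions of Marion (2023) with Lipschitz constant $1/(2\gamma)$. We also set $\chi_0(a)=1$ for $a>0$ and $\chi_0(a)=-1$ otherwise, so that $\ell_0$ is the classification error. The risk and the empirical risk are denoted by $\mathscr R$ and $\widehat{\mathscr R}_n$.

Points $x_1,\dots,x_N$ are *shattered with margin* $\gamma_0$ if, for every choice of signs $y_i$, some network in the class satisfies $y_if_{\mathbf W}(x_i)\ge\gamma_0$ for all $i$. We write $\mathrm{VC}(R,K)$ for the VC dimension of the classifiers $\chi_0\circ f_{\mathbf W}$, $\mathbf W\in\mathcal W(R,K)$. The *pseudo-dimension* of a class of functions $f$ is the VC dimension of the sets $\{(x,t):f(x)>t\}$.

### 3.2 Generalization bound

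**Model.** In this section $K=0$, so all layers share one matrix $W$ with $\|W\|_{1,1}\le R$. We study

$$\mathcal G_n(L,\gamma)=\sup_{P}\ \mathbb E\sup_{\|W\|_{1,1}\le R}\big(\mathscr R(W)-\widehat{\mathscr R}_n(W)\big),$$

where $P$ ranges over all data distributions. Our lower bounds on $\mathcal G_n$ also hold for the expected gap of every empirical risk minimizer.

**Statistical analysis.** The analysis has three parts. The first is an example in which each free parameter stores about $\log L$ labels.

**Proposition 1 (Discretization creates capacity).** *Let $d\ge6$, $L\ge128$ and $R>0$. Tied networks shatter*

$$\Big\lfloor \frac{d-1}5\Big\rfloor^2\Big\lfloor\log_4\frac L{32}\Big\rfloor\quad\text{points with margin}\quad\frac{\min(R,1)^2}{17\,d^3L^2}.$$

The example rests on the identity

$$\sum_{k=0}^{L-1}\sigma(z-k)=\frac{z^2+z+\phi(z)}2\qquad(0\le z\le L), \tag{3}$$

where $\phi(z)=\{z\}(1-\{z\})$ and $\{z\}$ is the fractional part. A third-order difference removes the polynomial and keeps only the periodic term.

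The second part shows that a trajectory changes sign a bounded number of times, whatever the depth. We say that a coordinate *keeps its sign* on a set of layers if it is nonnegative throughout or nonpositive throughout.

**Proposition 2 (The number of switches is independent of depth).** *Let $S=\lfloor(32dR+1)(7d^{3/2})^d\rfloor$. For every $L$, every input and every tied network, $\{0,\dots,L\}$ splits into at most $S$ intervals on each of which every coordinate of $H_k$ keeps its sign. For $L\ge2$, the pseudo-dimension of the tied class is at most $(1+R)(Cd)^{2d}\log L$, where $C$ is universal.*

The third part confines the dependence on depth to the scale $L^{-2}$.

**Proposition 3 (Bounded capacity above the scale $L^{-2}$).** *There is $C=C(d,R)$ with the following property. For every $L$, there is a class $\{\tilde f_W:\|W\|_{1,1}\le R\}$ of pseudo-dimension at most $C$ such that $|f_W(x)-\tilde f_W(x)|\le C/L^2$ for all such $W$ and all $\|x\|\le1$.*

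Comparing the network with its limiting ODE would only give an error of order $1/L$. We use instead a piecewise modified equation, in the sense of backward error analysis (Hairer et al., 2006), and let its switching times be real numbers. Each of the at most $S$ switches then costs $O(L^{-2})$.

Together, the three propositions determine the gap.

**Theorem 1 (Exact order of the gap for tied networks).** *Let $d\ge6$ and $R>0$. There are $c,C>0$, depending only on $d$ and $R$, such that for all $L\ge2$, $n\ge\log L$ and $\gamma\in[0,1]$,*

$$\frac{c}{\sqrt n}\Big(1+\frac{\sqrt{\log L}}{\max(1,\gamma L^2)}\Big)\le\mathcal G_n(L,\gamma)\le\frac{C}{\sqrt n}\Big(1+\frac{\sqrt{\log L}}{\max(1,\gamma L^2)}\Big).$$

*Moreover, $c\log L\le\mathrm{VC}(R,0)\le C\log L$.*

For $\gamma=0$, the theorem rules out any depth-independent bound tending to zero with $n$. This applies to every class (2), since each contains the tied networks. For a small fixed $\gamma>0$, the quantity $\sqrt n\,\mathcal G_n$ grows like $\sqrt{\log L}$ until $L\approx\gamma^{-1/2}$. It is back to constant order from $L\approx\gamma^{-1/2}\log^{1/4}(1/\gamma)$ onwards. The worst depth is thus an intermediate one.

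### 3.3 Application to depth-independent bounds

A bound that does not involve $L$ must dominate $\sup_L\mathcal G_n(L,\gamma)$. For this quantity we also obtain the exact dependence on the width.

**Corollary 1 (The best depth-independent bound).** *Let $R>0$. There are $c,C>0$, depending only on $R$, such that for all $d\ge6$, $n\ge1$ and $0<\gamma\le d^{-C}$,*

$$c\min\Big(1,d\sqrt{\frac{\log(1/\gamma)}n}\Big)\le\sup_L\mathcal G_n(L,\gamma)\le C\min\Big(1,d\sqrt{\frac{\log(1/\gamma)}n}\Big).$$

For $K=0$ and fixed $R$, Theorem 2 of Marion (2023) gives the order $\gamma^{-1}d\sqrt{\log(dn)/n}$. The standard covering argument removes the $\log(dn)$ and replaces $\gamma^{-1}$ by $\sqrt{\log(1/\gamma)}$. The new part of the corollary is that, in this range of margins, no further improvement is possible.

## 4 Generalization at growing width

The constant in Proposition 2 grows very quickly with $d$. We now show that such growth is unavoidable, and that wide networks behave differently.

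### 4.1 Model and bounds

**Model.** We consider the full class (2) and the classification error. For this loss, the worst-case gap has order $\min(1,\sqrt{\mathrm{VC}/n})$, so it suffices to study the VC dimension.

**Statistical analysis.** An unconstrained network reads new bits of a weight at each layer by folding its state and overwriting it. A layer of (1) is close to the identity and cannot overwrite anything. It can, however, add a small multiple of a computed value to an empty register, and later erase that value by computing it again. Bennett's recursion organizes these erasures with few registers. A clock built into the same weight matrix schedules them.

**Proposition 4 (Long computations with small tied weights).** *There is a universal $C_0$ such that the following holds. Let $r,m,b,s\ge1$ be integers with $d\ge2r+2^{m+1}+C_0sb$ and $L\ge8(10b)^s$. Then, for all $R,K>0$,*

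$$\mathrm{VC}(R,0)\ge r^2\Big\lfloor\frac{mb^s}2\Big\rfloor,\qquad\mathrm{VC}(R,K)\ge\frac L4\,r^2\Big\lfloor\frac{mb^s}2\Big\rfloor .$$

Choosing the four integers gives our second main result.

**Theorem 2 (VC dimension of wide networks).** *There is a universal $C$ such that, for all $R,K>0$ and all integers $s\ge1$, $L\ge C^s$ and $d\ge CsL^{1/s}$,*

$$C^{-s}d^2L\log d\le\mathrm{VC}(R,0)\le Cd^2L\log(dL),$$

$$C^{-s}d^2L^2\log d\le\mathrm{VC}(R,K)\le Cd^2L^2\log(dL).$$

The upper bounds hold without any constraint on the size of the weights. In the lower bounds, $R$ and $K$ may be arbitrarily small, even as functions of $d$ and $L$.

### 4.2 Comparison with other bounds

For tied networks, counting activation patterns gives $O(d^2L\log(dL))$ at all widths. For fixed $R$ and $L\to\infty$, our results show when this estimate is accurate.

| Width | $\mathrm{VC}(R,0)$ |
|---|---|
| fixed $d\ge6$ | $\Theta(\log L)$ |
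| $d\log d=o(\log L)$ | at most $L^{o(1)}$ |
| $d/\log L\to\infty$ | $d^2L^{1+o(1)}\log d$ |
| $d\ge L^\varepsilon$, with $\varepsilon>0$ fixed | $\Theta(d^2L\log d)$ |

The first two rows come from Theorem 1 and Proposition 2. The third follows from Theorem 2 with $s=\lfloor(\log L)/A\rfloor$ and $A$ an arbitrarily large constant. The fourth follows with $s=\lceil2/\varepsilon\rceil$.

In the last regime, $\mathrm{VC}(R,K)=\Theta(d^2L^2\log d)$ for every $K>0$. This is the order of the upper bound of Bartlett et al. (2019) for unconstrained networks of the same size. The difference between successive weight matrices, which controls complexity for Lipschitz losses, therefore matters here only through whether it is zero.

## 5 Conclusion

At fixed width, the worst-case gap of tied ReLU networks is of order $n^{-1/2}$, uniformly in the depth, exactly when the margin is at least of order $\sqrt{\log L}/L^2$. For the classification error, the depth costs a logarithm in narrow networks and an almost linear factor at superlogarithmic width.

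The transition in width is located only up to a factor $\log\log L$, and the constant in Proposition 3 is not explicit. Our lower bounds concern worst-case distributions, and Theorem 2 uses very small margins and exact arithmetic. We do not know whether an activation such as $\tanh$ restores depth independence for the classification error.

# Appendix

**Organization of the Appendix.** Section A collects the standard facts we use. Section B proves the results in the order in which they were stated. Norms without subscripts are Euclidean or spectral. Note that $\|W\|\le\|W\|_{1,1}$.

## A Standard facts

**(F1)** For $q\ge p$ polynomials $P_i$ of degree at most $\Delta$ in $p$ real variables, the vector $(\mathbf 1_{P_i>0})_{i\le q}$ takes at most $2(2eq\Delta/p)^p$ values (Anthony and Bartlett, 1999, Theorem 8.3).

**(F2)** Let $\mathcal N(\varepsilon)$ be the supremum, over finitely supported probability measures, of the $L^2$ covering number of a class. A $[-1,1]$-valued class of pseudo-dimension at most $D\ge1$ satisfies $\log\mathcal N(\varepsilon)\le CD\log(2+1/\varepsilon)$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). Composition with a nondecreasing function does not increase the pseudo-dimension (Anthony and Bartlett, 1999, Theorem 11.3).

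**(F3)** For a class bounded in absolute value by $\eta$, the expected uniform deviation between empirical and true means is at most $Cn^{-1/2}\int_0^\eta\sqrt{1+\log\mathcal N(\varepsilon)}\,d\varepsilon$ (van der Vaart and Wellner, 1996, Theorem 2.14.1).

**(F4)** Consider a family of sets defined by one first-order formula over the reals, built from polynomial inequalities and restrictions of analytic functions to compact semialgebraic subsets of their domains. Such a family has finite VC dimension. Indeed, the structure $\mathbb R_{\rm an}$ is o-minimal (van den Dries, 1986), and definable families in o-minimal structures are VC classes (Laskowski, 1992).

**(F5)** The tent map $T(z)=2\operatorname{dist}(z,\mathbb Z)$ has iterates $T^m(z)=T(2^{m-1}z)$. The map $T^2$ sends both $[0,\frac14]$ and $[\frac34,1]$ onto $[0,1]$. By backward induction, for any signs $y_1,\dots,y_J$ there is $v\in[0,1]$ with $y_j\big(2T^{2j}(v)-1\big)\ge\frac12$ for all $j$.

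## B Proofs

### B.1 Proof of Proposition 1

For $z=N+\theta$ with $N$ an integer and $0\le\theta<1$, both sides of (3) equal $N(N+1)/2+(N+1)\theta$. This proves (3).

Let $(\beta_0,\dots,\beta_3)=(1,-3,3,-1)$. The function $\phi$ is $1$-periodic and $1$-Lipschitz, and $\phi(z)-\phi(z+\frac12)=z-\frac14$ on $[0,\frac12]$. Hence, for all real $z$,

$$\sum_{i=0}^3\beta_i\phi(z+i/2)=4\big(\phi(z)-\phi(z+\tfrac12)\big)=2T(z)-1. \tag{4}$$

Put $r=\lfloor(d-1)/5\rfloor$, $\rho=\min(R,1)$, $\alpha=\rho/(8r^2)$ and $\alpha'=\rho/(16r)$. Besides the output coordinate, we use coordinates $u_q$ and $a_{p,i}$, for $1\le p,q\le r$ and $0\le i\le3$. Given $(v_{pq})\in[0,1]^{r\times r}$, let $w_{pq}=1+v_{pq}/32$. The weight from $u_q$ to $a_{p,i}$ is $-\alpha/w_{pq}$, the weight from $a_{p,i}$ to the output is $\alpha'\beta_i$, and all other weights vanish. Thus $\|W\|_{1,1}\le4r^2\alpha+8r\alpha'=\rho$.

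For $1\le j\le\log_4(L/32)$, let $m_j=16\cdot4^j\le L/2$. The input $x_{pqj}$ has $u_q=\frac12$ and $a_{p,i}=\frac\alpha{2L}(m_j+i/2)$, with all other coordinates zero. It lies in the unit ball and does not depend on $(v_{pq})$.

On this input, the coordinates $a_{p',i}$ with $p'\ne p$ stay nonpositive. Write $w=w_{pq}$ and $z_i=w(m_j+i/2)\in[0,L]$. At layer $k$ we have $a_{p,i}=\frac{\alpha}{2Lw}(z_i-k)$. The $z_i$ form an arithmetic progression, so $\sum_i\beta_i(z_i^2+z_i)=0$, and (3) gives

$$f_W(x_{pqj})=\frac{\alpha\alpha'}{4L^2w}\sum_{i=0}^3\beta_i\phi(z_i).$$

Replacing $z_i$ by $wm_j+i/2$ changes the sum by at most $\sum_i|\beta_i|\,i/64=3/16$. Also $wm_j\equiv2^{2j-1}v_{pq}$ modulo $1$. By (4), the sum is within $3/16$ of $2T^{2j}(v_{pq})-1$.

By (F5), applied separately to each $v_{pq}$, every labeling is realized with margin at least

$$\frac{\alpha\alpha'}{4L^2}\cdot\frac{32}{33}\cdot\frac5{16}\ge\frac{\rho^2}{2048\,r^3L^2}\ge\frac{\rho^2}{17d^3L^2}.\qquad\blacksquare$$

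### B.2 Proof of Proposition 2

Put $h=2dR/L$ and $\overline W=W/(2dR)$. Then $H_{k+1}=H_k+h\overline W\sigma(H_k)$ and $\|\overline W\|\le1/(2d)$. Split $\{0,\dots,L\}$ into at most $32dR+1$ windows according to the value of $\lfloor16hk\rfloor$.

**Claim.** Let $\mathcal I$ be an interval inside a window, and let $J$ be the set of coordinates that do not keep their sign on $\mathcal I$. If $J\neq\emptyset$, then $\mathcal I$ splits into at most $7d^{3/2}$ intervals, on each of which some coordinate in $J$ keeps its sign.

Each application of the claim shrinks $J$, so at most $d$ nested applications give the bound $S$. To prove the claim, renumber $\mathcal I$ as $\{0,\dots,m\}$. Then $m\ge1$ and $mh\le1/16$.

*Step 1: a linear system.* Let $P$ be the projection onto the coordinates in $J$. The other coordinates keep their sign, so on $\mathcal I$ we can write

$$\overline W\sigma(H_k)=AH_k+B_kPH_k,\qquad\|A\|,\|B_k\|\le\frac1{2d},$$

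with $A$ independent of $k$. The vectors $y_j(k)=PA^jH_k$ satisfy

$$y_j(k+1)=y_j(k)+h\big(y_{j+1}(k)+PA^jB_k\,y_0(k)\big).$$

By the Cayley–Hamilton theorem, $y_d=\sum_{j<d}a_jy_j$ with $\sum_j|a_j|\le(1+\frac1{2d})^d-1\le1$. Hence $Y_k=(y_0(k),\dots,y_{d-1}(k))$ satisfies $Y_{k+1}=(I+hM_k)Y_k$.

The block matrix $M_k$ has identity blocks on its first superdiagonal and zero blocks above it. It is the sum of a block shift, a first block column and a last block row, each of norm at most $1$. So $\|M_k\|\le3$.

*Step 2: bidiagonal form.* Let $\Phi_0=I$ and $\Phi_{k+1}=(I+hM_k)\Phi_k$. Then

$$\|\Phi_k-I\|\le e^{3/16}-1\le\tfrac14,\qquad\|\Phi_{k+1}-\Phi_k\|\le\tfrac{15}4h.$$

The same bounds hold for the leading principal submatrix $\Phi_k^{[j]}$ formed by the blocks $0,\dots,j$, which is therefore invertible. It follows that $\Phi_k=N_kU_k$, where $N_k$ is block lower triangular with identity diagonal blocks and $U_k$ is block upper triangular.

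Put $Z_k=N_k^{-1}Y_k$, with blocks $z_j(k)$. Then $z_0(k)=PH_k$, and $Z_{k+1}=G_kZ_k$ with

$$G_k=U_{k+1}U_k^{-1}=N_{k+1}^{-1}(I+hM_k)N_k.$$

The first expression is block upper triangular. The second has blocks $hI$ on the first superdiagonal and zeros above it. Therefore, with $z_d=0$,

$$z_j(k+1)=E_{j,k}\,z_j(k)+h\,z_{j+1}(k). \tag{5}$$

Here $E_{j,k}=V_{j,k+1}^{-1}V_{j,k}$, where $V_{j,k}$ is the inverse of the $j$-th diagonal block of $U_k$. This matrix is also the last diagonal block of $(\Phi_k^{[j]})^{-1}$. Consequently,

$$\|V_{j,k}-I\|\le\tfrac13,\qquad\|V_{j,k+1}-V_{j,k}\|\le\big(\tfrac43\big)^2\cdot\tfrac{15}4h=\tfrac{20}3h,\qquad\|E_{j,k}-I\|\le10h.$$

*Step 3: total rotation.* Append to each $z_j(k)$, $j<d$, a last coordinate equal to $\varepsilon>0$. Extend $E_{j,k}$ by the diagonal entry $1-h$ if $j<d-1$, and by $1$ if $j=d-1$. Then (5) and the bound $10h$ still hold, and these vectors are all nonzero. Each $E_{j,k}$ turns a vector by an angle at most $\arcsin(10h)\le16h$.

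Let $\Theta_j=\sum_{k<m}\angle(z_j(k),z_j(k+1))$. We have $\Theta_{d-1}\le16hm\le1$. For $j<d-1$, put $p=E_{j,k}z_j(k)$. By (5), $z_j(k+1)$ is a positive combination of $p$ and $z_{j+1}(k)$, so

$$\angle(p,z_j(k+1))=\angle(p,z_{j+1}(k))-\angle(z_j(k+1),z_{j+1}(k)).$$

With $\varphi_k=\angle(z_j(k),z_{j+1}(k))$, the triangle inequality gives

$$\angle(z_j(k),z_j(k+1))\le32h+\varphi_k-\varphi_{k+1}+\angle(z_{j+1}(k),z_{j+1}(k+1)).$$

Summing over $k$ yields $\Theta_j\le2+\pi+\Theta_{j+1}$. Hence $\Theta_0\le6d$ for every $\varepsilon>0$.

*Step 4: counting intervals.* Call a subinterval *mixed* if every coordinate in $J$ takes both strict signs on it. In a mixed interval, choose $k$ with $PH_k\ne0$ and a coordinate of $PH_k$ of largest absolute value. At some $k'$ in the interval, that coordinate has the opposite sign. Thus $\angle(PH_k,PH_{k'})>\arcsin(d^{-1/2})\ge d^{-1/2}$. For $\varepsilon$ small enough, the steps of every mixed interval therefore contribute at least $d^{-1/2}$ to $\Theta_0$.

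Split $\mathcal I$ from left to right into maximal non-mixed intervals. This is possible because singletons are not mixed. Each interval except the last becomes mixed when the next index is added, and these enlarged intervals have no step $(k,k+1)$ in common. There are thus at most $6d^{3/2}+1$ intervals, which proves the claim.

*Pseudo-dimension.* Call a *schedule* a sequence $(D_k)_{k<L}$ of diagonal $0$–$1$ matrices with at most $S$ constant runs. There are at most $(2^d(L+1))^S$ schedules. By the first part, $f_W(x)>t$ holds if and only if, for some schedule, the linear recursion $H_{k+1}=(I+WD_k/L)H_k$ started at $x$ satisfies

$$(2D_k-I)H_k\ge0\ \text{ for all }k<L,\qquad (H_L)_1>t.$$

For fixed $(x,t)$, this is decided by the signs of at most $Q=(dL+1)(2^d(L+1))^S$ polynomials of degree at most $L$ in $W$. If $N\ge d^2$ pairs are shattered, (F1) gives $2^N\le2(2eNQL/d^2)^{d^2}$. Hence $N\le Cd^2\log(QL)\le C'd^3S\log L$, which implies the stated bound. $\blacksquare$

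### B.3 Proof of Proposition 3

Implicit constants depend on $d$ and $R$. If $L<2R$, take $\tilde f_W=0$ and use $|f_W|\le e^R$. Otherwise let $h=1/L\le 1/(2R)$. For a diagonal $0$–$1$ matrix $D$, put

$$A_D=\frac1h\log(I+hWD)=\sum_{i\ge1}\frac{(-h)^{i-1}}i(WD)^i .$$

Then $\|A_D\|\le2R$, $\|A_D-WD\|\le hR^2$ and $e^{hA_D}=I+hWD$. Let $M=(1+2R)^2e^{2R}$.

Call a continuous curve $z:[0,1]\to\mathbb R^d$ with $z(0)=x$ *admissible* if there are times $0=t_0<\dots<t_q=1$, with $q\le S$, and diagonal $0$–$1$ matrices $D_1,\dots,D_q$ such that, for every $a$:

1. $\dot z=A_{D_a}z$ on $(t_{a-1},t_a)$;
2. every coordinate of $(2D_a-I)z$ is at least $-Mh$ on $[t_{a-1},t_a]$;
3. every coordinate of $(2D_a-I)z$ is at least $-Mh^2$ on $[t_{a-1},t_a-h]$, an interval that may be empty.

Condition 1 implies that $\|z\|$, $\|\dot z\|$ and $\|\ddot z\|$ are at most $M$ on each piece. Define $\tilde f_W(x)$ as the supremum of the first coordinate of $z(1)$ over admissible curves, and as $0$ if there are none.

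*The pseudo-dimension is bounded.* The definition makes sense for every real $h\in(0,1/(2R)]$. The map $(t,h,W)\mapsto e^{tA_D}$ is analytic near the compact set given by $0\le t\le1$, $0\le h\le1/(2R)$ and $\|W\|_{1,1}\le R$. Since $S$ does not depend on $h$, the relation $\tilde f_W(x)>t$ is given by a single formula as in (F4), with parameters $(W,h)$. The pseudo-dimension is therefore bounded uniformly in $L$.

*An admissible curve exists.* By Proposition 2, $\{0,\dots,L-1\}$ splits into at most $S$ intervals $\{k_{a-1},\dots,k_a-1\}$ on which $(2D_a-I)H_k\ge0$ for some $D_a$. Take $t_a=k_ah$ and define $z$ by condition 1. Then $z(kh)=H_k$ for all $k$. Condition 3 follows from the bound on $\ddot z$, by linear interpolation between grid points. Condition 2 on the last step of each piece follows from the bound on $\dot z$.

*Every admissible curve ends near $H_L$.* If all coordinates of $(2D-I)v$ are at least $-\delta$, then $\|Dv-\sigma(v)\|\le\sqrt d\,\delta$. Consider the local errors

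$$e_k=z((k+1)h)-z(kh)-hW\sigma(z(kh)).$$

If $[kh,(k+1)h]$ lies in one piece, then $e_k=hW\big(D_az(kh)-\sigma(z(kh))\big)$, which is $O(h^3)$ by condition 3. There are at most $S$ other steps. On those, conditions 1 and 2 give $\dot z=W\sigma(z)+O(h)$, and so $e_k=O(h^2)$. Each layer is $(1+hR)$-Lipschitz, hence

$$\|z(1)-H_L\|\le e^R\sum_k\|e_k\|=O(h^2).\qquad\blacksquare$$

### B.4 Proof of Theorem 1

*Lower bound.* We first show that if $N$ points are shattered with margin $\gamma_0>0$, then

$$\mathcal G_n(L,\gamma)\ge\frac14\min\Big(1,\frac{\gamma_0}\gamma\Big)\min\Big(1,\sqrt{\frac Nn}\Big), \tag{6}$$

where $\gamma_0/0=\infty$. Discarding points if necessary, assume $N\le n$. Let $x$ be uniform on these points, and let $y$ be an independent uniform sign. Every network has risk $1/2$, so every empirical risk minimizer attains the largest gap.

Let $X_i$ be the sum of the labels observed at the $i$-th point. A network matching the signs of the $X_i$ has gap at least $\frac1{2n}\min(1,\gamma_0/\gamma)\sum_i|X_i|$. With $\lambda=n/N\ge1$, we have $\mathbb EX_i^2=\lambda$ and $\mathbb EX_i^4\le\lambda+3\lambda^2\le4\lambda^2$. Hölder's inequality gives

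$$\mathbb E|X_i|\ge\frac{(\mathbb EX_i^2)^{3/2}}{(\mathbb EX_i^4)^{1/2}}\ge\frac{\sqrt\lambda}2,$$

and (6) follows.

The matrices $\pm Re_1e_2^\top$ shatter the point $e_2$ with margin $R$, so $\mathcal G_n\ge c/\sqrt n$. This suffices for $L<128$. For $L\ge128$, Proposition 1 and (6) give the second term, since $n\ge\log L$.

*Upper bound.* Up to an affine change, the loss class is $\{y\chi_\gamma(f_W(x))\}$, and the factor $y$ does not affect covering numbers. Proposition 2, (F2) and (F3) give $\mathcal G_n\le C\sqrt{\log(L)/n}$. This settles the case $\gamma\le L^{-2}$.

Suppose now that $\gamma>L^{-2}$. The distance $\delta_k$ between the states of two tied networks $W,W'$ on the same input satisfies

$$\delta_{k+1}\le\Big(1+\frac RL\Big)\delta_k+\frac1L\Big(1+\frac RL\Big)^k\|W-W'\|.$$

Hence $|f_W-f_{W'}|\le e^R\|W-W'\|_{1,1}$. The volume bound for covers of a norm ball then gives, for the class $\{\chi_\gamma\circ f_W\}$,

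$$\log\mathcal N(\varepsilon)\le d^2\log\Big(1+\frac{2Re^R}{\gamma\varepsilon}\Big). \tag{7}$$

Write $\chi_\gamma\circ f_W=\chi_\gamma\circ\tilde f_W+\Delta_W$. By Proposition 3, (F2) and (F3), the first term contributes at most $C/\sqrt n$. The class $\{\Delta_W\}$ is bounded by $\eta=C/(\gamma L^2)$. By (7) and (F2), its log-covering number is at most $C\log(2+1/(\gamma\varepsilon))$. By (F3), it contributes at most

$$\frac{C}{\sqrt n}\int_0^\eta\sqrt{\log\Big(2+\frac1{\gamma\varepsilon}\Big)}\,d\varepsilon\le\frac{C'\sqrt{\log L}}{\gamma L^2\sqrt n}.$$

The statement on the VC dimension follows from Propositions 1 and 2, and from the shattered point $e_2$ when $L<128$. $\blacksquare$

### B.5 Proof of Corollary 1

The upper bound follows from (7), which holds for every $\gamma>0$, together with (F3) and $\mathcal G_n\le1$.

For the lower bound, take $L=\lceil\gamma^{-1/4}\rceil$. If $\gamma\le d^{-C}$ with $C$ large enough, then $L\ge128$, and the margin in Proposition 1 is at least $\min(R,1)^2\sqrt\gamma/(68d^3)\ge\gamma$. The number of shattered points is at least $cd^2\log(1/\gamma)$. We conclude by (6). $\blacksquare$

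### B.6 Proof of Proposition 4

We describe a program, build a clock that schedules it, and write both as a network. The step size $\tau\in(0,1]$ is chosen at the end. Layers are numbered $k=0,\dots,L-1$.

*Step 1: the routines.* A register is a vector in $\mathbb R^2$. On the double cone $\mathcal C=\{(u,uz):u\in\mathbb R,\ z\in[0,1]\}$, let $g(u,uz)=(u,uT^m(z))$. Then $g$ maps $\mathcal C$ into itself, and $g(tv)=tg(v)$ for every real $t$.

Put $n_{-1}=1$ and $n_j=4(10b)^j$ for $j\ge0$. For $0\le j\le s$, we define a routine $\mathsf P_j$ that lasts $n_j$ layers. It is divided into slots of $n_{j-1}$ layers, numbered from $0$. Slot $0$ is idle, and each other slot holds an instruction, a call to $\mathsf P_{j-1}$, or nothing. Each level $j$ has its own input, output and scratch registers. The routine has the following property for some $\mu_j>0$.

$(\ast)$ If the input register holds $v\in\mathcal C$, and the scratch registers of level $j$ and all registers of lower levels vanish, then $\mathsf P_j$ adds $\mu_jg^{b^j}(v)$ to the output register and restores all the others.

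To define $\mathsf P_0$, write $T^m(z)=\sum_{0\le i<2^m}c_i\sigma(z-i2^{-m})$ on $[0,1]$, and put

$$\hat g(u,u')=\Big(\sigma(u),\ \sum_ic_i\sigma(u'-i2^{-m}u)\Big).$$

For $v\in\mathcal C$, we have $g(v)=\hat g(\sigma(v))-\hat g(\sigma(-v))$. With input $a$, output $o$ and scratch registers $a^\pm$, the three instructions are

$$a^\pm\leftarrow a^\pm+\tau\sigma(\pm a);\qquad o\leftarrow o+\tau\big(\hat g(a^+)-\hat g(a^-)\big);\qquad a^\pm\leftarrow a^\pm-\tau\sigma(\pm a).$$

This gives $(\ast)$ with $\mu_0=\tau^2$.

For $j\ge1$, the registers are $v_0$ (input), $v_1,\dots,v_{b-1}$ (scratch) and $v_b$ (output). Let $a$ and $o$ be the input and output registers of level $j-1$, and let $G=\mu_{j-1}g^{b^{j-1}}$. An instruction is applied with step $\tau$ at each layer of its slot. The increments below do not depend on the registers being modified, so the total step is $t=n_{j-1}\tau$. The *move* $(i,\pm)$ takes five slots:

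1. $a\leftarrow a+tv_{i-1}$;
2. call $\mathsf P_{j-1}$, after which $o=tG(v_{i-1})$;
3. $v_i\leftarrow v_i\pm to$ and $a\leftarrow a-2tv_{i-1}$;
4. call $\mathsf P_{j-1}$, after which $o=0$ because $G$ is odd;
5. $a\leftarrow a+tv_{i-1}$, after which $a=0$.

Its only net effect is to add $\pm t^2G(v_{i-1})$ to $v_i$. The routine $\mathsf P_j$ performs the moves

$$(1,+),\dots,(b,+),\ (b-1,-),\dots,(1,-),$$

which fit in slots $1$ to $10b-5$. The first $b$ moves add $(t^2G)^{\circ b}(v_0)$ to $v_b$, and the others clear the scratch registers. This proves $(\ast)$.

*Step 2: reading a label.* We run $\mathsf P_s$ on the last $n_s$ layers, starting at $k_0=L-n_s\ge L/2$. Let $N=mb^s$. Layer $k$ carries a table $(w_{kpq})_{p,q}\in[0,1]^{r\times r}$.

An input is indexed by $(k_*,p,q,l)$, with $0\le k_*\le k_0-2$, $1\le p,q\le r$ and $1\le l\le N/2$. All registers start at zero. We use further data variables $u\in\mathbb R$ and $\xi,\zeta\in\mathbb R^r$, with initial values

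$$u=\tau,\qquad\xi=2^{2l-N}e_q,\qquad\zeta_p=0,\qquad\zeta_{p'}=-1\ \ (p'\ne p).$$

At layer $k_*$, one instruction adds $\tau\sum_{q'}w_{k_*p'q'}\sigma(\xi_{q'})$ to each $\zeta_{p'}$. The entries with $p'\ne p$ stay nonpositive. At layer $k_*+1$, another instruction adds $\tau\big(\sigma(u),\sum_{p'}\sigma(\zeta_{p'})\big)$ to the input register of level $s$. That register then holds $\tau^2(1,2^{2l-N}w_{k_*pq})$.

By $(\ast)$ and (F5), the final output register $o$ of level $s$ is a positive multiple of $(1,T^{2l}(w_{k_*pq}))$. By (F5) again, suitable tables give the read-out $2o_2-o_1$ any prescribed strict signs on these inputs. There are $k_0-1\ge L/4$ choices of $k_*$. For tied networks, we use only $k_*=0$ and put the same table at every layer.

*Step 3: the clock.* On the integers, $\Lambda(z)=\sigma(z+1)-2\sigma(z)+\sigma(z-1)$ is the indicator of $0$. Constants are supplied by a clock variable that always equals $1$.

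For $0\le j\le s$, let $\nu_j(k)=k-k_0$ if $k<k_0$, and $\nu_j(k)=(k-k_0)\bmod n_j$ if $k_0\le k<L$. For each slot $i\ge1$ of level $j$, let $\psi_{j,i}$ be the indicator of $in_{j-1}\le\nu_j<(i+1)n_{j-1}$. Finally, let $\nu_*=k-k_*$, and for $i\in\{0,1\}$ let $\pi_i$ be the indicator of $\nu_*=i$.

From layer $k$ to layer $k+1<L$, the variables $\nu_s$ and $\nu_*$ increase by $1$. The other increments are

$$\begin{aligned}
\nu_{j-1}:&\quad 1-n_{j-1}\sum_{i=1}^{10b}\Lambda(\nu_j+1-in_{j-1})\qquad(1\le j\le s),\\
\psi_{j,i}:&\quad\Lambda(\nu_j+1-in_{j-1})-\Lambda\big(\nu_j+1-(i+1)n_{j-1}\big),\\
\pi_i:&\quad\Lambda(\nu_*+1-i)-\Lambda(\nu_*-i).
\end{aligned}$$

These rules do not depend on $k$, and they use $O(sb)$ ReLU units, which we call clock units. The initial values are part of the input.

To the instruction in slot $i$ of level $j$, attach the gate

$$\Gamma=(1-\psi_{j,i})+\sum_{j'>j}\Big(1-\sum_{i'\text{ a call slot of level }j'}\psi_{j',i'}\Big).$$

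Attach the gates $1-\pi_0$ and $1-\pi_1$ to the two instructions of Step 2. Each gate is $0$ when its instruction is scheduled and at least $1$ otherwise.

Using $a=\sigma(a)-\sigma(-a)$, write the increments of every instruction as $\tau$ times linear combinations of terms $\sigma(\omega)$, where each $\omega$ is a linear form in the data. Replace each term by the *gated unit* $\sigma(\omega-\Gamma)$, and apply all instructions at every layer, using the table of that layer.

The program is positively homogeneous in the data, and we consider only finitely many inputs and tables. Once $\tau$ is fixed, we can therefore multiply the initial data by a positive constant so small that $|\omega|\le1$ throughout all intended runs. A gated unit then equals $\sigma(\omega)$ when scheduled and $0$ otherwise. By induction on $k$, the gated system executes the program exactly.

*Step 4: the network.* Gather the clock and data variables in a vector $z_k$. The system has the form $z_{k+1}=z_k+V_k\sigma(Uz_k)$, with one row of $U$ per unit. The matrix $U$ depends on neither $\tau$ nor the tables. Add the read-out as the first row of $U$, with a zero column in $V_k$. There are at most $2r+2^{m+1}+C_0sb\le d$ rows, and we pad with zeros to reach $d$. Then $H_k=Uz_k$ satisfies (1) with $W_{k+1}=LUV_k$.

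It remains to enforce (2). Only the columns of $W_k$ that belong to gated units depend on $k$ or on the tables, and these columns tend to $0$ with $\tau$. Fix $\tau$ so small that their total $(1,1)$-norm is at most $R/2$ and, in the untied case, $\|W_{k+1}-W_k\|_\infty\le K/L$.

Give rank $0$ to the constant unit, rank $1$ to the clock units reading $\nu_*$, rank $s+1-j$ to those reading $\nu_j$, and rank $s+2$ to all other coordinates. A clock unit feeds only coordinates of strictly higher rank. A gated unit feeds only coordinates of rank $s+2$.

For $\lambda\in(0,1)$, let $E$ be the diagonal matrix with entries $\lambda^{\rm rank}$. Since $\sigma(EH)=E\sigma(H)$, the sequence $EH_k$ satisfies (1) with weights $EW_kE^{-1}$. This conjugation leaves the gated columns unchanged and multiplies every other nonzero weight by at most $\lambda$. For small $\lambda$, the weights belong to $\mathcal W(R,0)$ in the tied case and to $\mathcal W(R,K)$ in the untied case.

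Finally, rescale the inputs $EUz_0$ into the unit ball. They do not depend on the tables, and the signs of the outputs are unchanged. $\blacksquare$

### B.7 Proof of Theorem 2

*Lower bounds.* Apply Proposition 4 with

$$r=\lfloor d/4\rfloor,\qquad m=\lfloor\log_2(d/8)\rfloor,\qquad b=\big\lfloor(L/8)^{1/s}/10\big\rfloor.$$

For $C$ large, the assumptions give $b\ge1$, $m\ge2$ and $C_0sb\le d/4$, so the proposition applies. Since $b^s\ge20^{-s}L/8$, both lower bounds follow.

*Upper bounds.* We use the layer-by-layer count of Bartlett et al. (2019). Let $p$ be the number of parameters, equal to $d^2$ for tied networks and to $d^2L$ otherwise. Suppose that $N\ge p$ points are shattered.

Once the activation patterns of $H_0,\dots,H_{k-1}$ are fixed on these points, the $Nd$ coordinates of $H_k$ are polynomials of degree at most $L$ in the parameters. Applying (F1) for $k=1,\dots,L$ gives

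$$2^N\le\big(2(2eNdL/p)^p\big)^L .$$

Thus $t=N/(pL)$ satisfies $t\le1+\log_2(2edL^2t)$, and so $N\le CpL\log(dL)$. $\blacksquare$
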